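\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A Short Proof of Existence and Convergence for the Robust Shrinkage Kronecker Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the existence and convergence theorem of Xie \emph{et al.} for the robust shrinkage Kronecker estimator (RSKE). Existence follows by integrating a single dimension count, which bounds the penalized negative log-likelihood from below in terms of the condition numbers of the two factors. The argument needs no boundary asymptotics, no convexity and no existence theorem for unstructured estimators, and it works under a strictly weaker hypothesis. Uniqueness and convergence of the alternating solver are then obtained from one identity. An additional scalar inequality proves convergence when the two factors are updated simultaneously. This is the iteration stated by Xie \emph{et al.}, which their majorization argument does not cover. Zero shrinkage factors are allowed throughout.
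\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} radar detection requires an estimate of the clutter covariance matrix (CM). For polarization radar over the sea, the training samples are heavy-tailed and scarce, and the CM is modeled as the Kronecker product of a space-time factor and a polarization factor. These features motivate, respectively, Tyler's estimator \cite{Tyler}, shrinkage \cite{Pascal,Sun,Ollila} and structured estimation \cite{Wiesel,Soloveychik}. Xie \emph{et al.} \cite{Xie} combine the three in the robust shrinkage Kronecker estimator (RSKE). Their main theorem has two parts: under a subspace condition on the samples, the RSKE exists \cite[Proposition~1]{Xie}, and a fixed-point iteration converges to it from every positive-definite initial point \cite[Proposition~2]{Xie}.

Existence of such estimators is usually proved by showing that the cost diverges at the boundary of the positive-definite cone. One approach follows the eigenvalues and eigenvectors of a degenerating sequence of matrices \cite{Kent,Sun}. Another uses geodesic convexity to reduce the question to asymptotic slopes along rays \cite{Auderset,Duembgen}. The proof in \cite{Xie} belongs to the first class. It bounds the cost below by two auxiliary functions and adapts the proof of \cite[Theorem~3]{Sun} to each of them.

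Convergence is usually studied by majorization-minimization \cite{Wiesel,Sun}. Recently, Yi and Tyler \cite{Yi} treated general penalized and structured M-estimators by an algorithm that solves a Gaussian problem exactly at each step. The solver of \cite{Xie} instead makes one explicit update of each factor, and computes both updates from the previous iterate. Its analysis in \cite[Appendix~B]{Xie} leaves two points open. The second surrogate function is built from the already updated first factor, so it describes the alternating iteration. Moreover, convergence to a minimizer is inferred only from the monotonicity and boundedness of the costs.

\subsection{Contributions}
We prove both parts of the theorem using only linear algebra and calculus.
\begin{enumerate}
\item We prove existence by counting, at each level $t$, the samples whose quadratic form is at most $t$ and the eigenvalues that are at most $t$. Integration over $t$ gives a global lower bound on the cost. This one step replaces both auxiliary functions of \cite{Xie} and the boundary analysis of \cite{Sun} behind them. It also weakens the hypothesis.
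\item We deduce uniqueness and convergence of the alternating iteration from this bound and one formula for the difference of two costs.
\item We prove a scalar inequality which shows that the simultaneous iteration also decreases the cost, and hence converges. This inequality is not needed for the first two items.
\end{enumerate}

Several ingredients are classical. Integration over levels is a continuous form of the summation by parts over ordered eigenvalues that is familiar from scatter estimation and from the finiteness criterion for Brascamp--Lieb constants \cite{BCCT}. The point here is to use one common level for both factors. Uniqueness is the usual geodesic convexity argument \cite{Wiesel,Soloveychik,Duembgen}, and the descent of the alternating iteration is the usual majorization step \cite{Wiesel,Sun,Xie}. Measuring progress by determinants is standard in operator scaling \cite{Gurvits}. The proof of the scalar inequality starts by centering an interval at its midpoint, as in proofs of the Kantorovich inequality.

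\subsection{Organization}
Section II defines the RSKE and states the results, and Section III concludes. Appendix~\ref{AppA} proves existence, Appendix~\ref{AppB} proves uniqueness and convergence, and Appendix~\ref{AppC} proves the scalar inequality. The rules of \cite{Xie} for selecting the shrinkage factors are a separate matter and are not revisited.

\section{Robust Shrinkage Kronecker Estimator (RSKE)}

\subsection{Signal Model and Cost Function}
Write $m=N_{\mathit{st}}$ and $n=N_p$ for the space-time and polarization dimensions. The samples are nonzero matrices $\Y_1,\dots,\Y_L\in\mathbb{C}^{n\times m}$, and no distributional assumption is needed. The shrinkage factors $\rho_1=\rho_{\mathit{st}}$ and $\rho_2=\rho_p$ lie in $[0,1)$. We work with the inverse factors $\X=\widehat{\mathbf{R}}_{\mathit{st}}^{-1}$ and $\W=\widehat{\mathbf{R}}_p^{-1}$, which are Hermitian and positive definite. Set\footnote{With $\mathbf{y}_l=\mathrm{vec}(\Y_l)$, one has $q_l=\mathbf{y}_l^\He(\X^{\mathrm{T}}\otimes\W)\mathbf{y}_l$. The transposition is suppressed in \cite{Xie}. It only relabels a variable of the cost, and for complex data it is needed to make the fixed-point equations of \cite{Xie} the stationarity equations of that cost.}
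\begin{equation}
a=\frac{1}{m(1-\rho_1)},\qquad b=\frac{1}{n(1-\rho_2)},\qquad q_l(\X,\W)=\Tr(\X\Y_l^\He\W\Y_l).
\end{equation}
The penalized negative log-likelihood of \cite{Xie}, divided by $mn$, is
\begin{equation}\label{cost}
F(\X,\W)=\frac1L\sum_{l=1}^L\log q_l(\X,\W)+a(\rho_1\Tr\X-\log\det\X)+b(\rho_2\Tr\W-\log\det\W).
\end{equation}
Rescaling a factor whose shrinkage is zero does not change $F$. The partial gradients of $F$ are $a(\Phi_1-\X^{-1})$ and $b(\Phi_2-\W^{-1})$, where
\begin{equation}
\Phi_1(\X,\W)=\frac{1}{aL}\sum_{l=1}^L\frac{\Y_l^\He\W\Y_l}{q_l(\X,\W)}+\rho_1\I,\qquad
\Phi_2(\X,\W)=\frac{1}{bL}\sum_{l=1}^L\frac{\Y_l\X\Y_l^\He}{q_l(\X,\W)}+\rho_2\I.
\end{equation}
The RSKE is defined by the stationarity equations
\begin{equation}\label{fix}
\X^{-1}=\Phi_1(\X,\W),\qquad \W^{-1}=\Phi_2(\X,\W).
\end{equation}
Below, $\|\cdot\|$ is the spectral norm, $\kappa(\cdot)$ the condition number and $\ran$ the column space.

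\subsection{Existence of RSKE}
For subspaces $\cS\subseteq\mathbb{C}^m$ and $\cT\subseteq\mathbb{C}^n$, let $P(\cS,\cT)$ be the fraction of samples with $\ran\Y_l^\He\subseteq\cS$ and $\ran\Y_l\subseteq\cT$. Define
\[
g_1(d)=\begin{cases}ad,&d<m,\\ 1,&d=m,\end{cases}\qquad
g_2(d)=\begin{cases}bd,&d<n,\\ 1,&d=n.\end{cases}
\]

\begin{theorem}\label{Exist}
Suppose that
\begin{equation}\label{cond}
P(\cS,\cT)<g_1(\dim\cS)+g_2(\dim\cT)-1
\end{equation}
for all nonzero subspaces with $(\cS,\cT)\ne(\mathbb{C}^m,\mathbb{C}^n)$. Then there are constants $\epsilon>0$ and $C$ such that, for all positive-definite $\X$ and $\W$,
\begin{equation}\label{bound}
F(\X,\W)\ge\epsilon\log\max\{\kappa(\X),\kappa(\W)\}
+a\rho_1\bigl(\|\X\|-m\log\|\X\|\bigr)+b\rho_2\bigl(\|\W\|-n\log\|\W\|\bigr)-C.
\end{equation}
In particular, $F$ is bounded below and attains its minimum, and (\ref{fix}) has a solution.
\end{theorem}

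\textit{Proof}: This is proved in Appendix~\ref{AppA}.

To recover \cite[Proposition~1]{Xie}, let $P_r(\cS)$ be the fraction of the $Ln$ sample rows that lie in $\cS$, where rows are regarded as columns of $\Y_l^\He$. Let $P_c(\cT)$ be the fraction of the $Lm$ sample columns that lie in $\cT$. With denominators cleared, Condition~(2) of that proposition is the hypothesis of the following corollary. Its Condition~(1), that no row or column vanishes, is needed only to ensure $\Y_l\neq\mathbf 0$.

\begin{corollary}\label{Cor}
Suppose there are $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2=1$ such that
\begin{equation}\label{old}
\beta_1P_r(\cS)+\beta_2<a\dim\cS,\qquad \beta_2P_c(\cT)+\beta_1<b\dim\cT
\end{equation}
for every nonzero proper subspace $\cS$ and $\cT$, respectively. Then (\ref{cond}) holds, so $F$ is bounded below and the RSKE exists.
\end{corollary}

\textit{Proof}: We have $P(\cS,\cT)\le\beta_1P_r(\cS)+\beta_2P_c(\cT)$, since $P(\cS,\cT)$ is at most each of the two fractions. If both subspaces are proper, add the inequalities in (\ref{old}). If $\cT=\mathbb{C}^n$, use the first one, and if $\cS=\mathbb{C}^m$, use the second. \hfill$\blacksquare$

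\begin{remark}
For $n=1$, condition (\ref{cond}) is the subspace condition of \cite{Sun,Ollila}. In general it is strictly weaker than (\ref{old}). Take $m=n=2$, $L=1$, $\Y_1=\I$ and $\rho_1=\rho_2=\rho$. Then (\ref{cond}) holds for every $\rho>0$, whereas adding the inequalities (\ref{old}) for coordinate axes forces $\rho>1/3$.
\end{remark}

\subsection{Iterative Solver and Its Convergence}
The solver of \cite{Xie} is the simultaneous iteration
\begin{equation}\label{sim}
\X_{k+1}^{-1}=\Phi_1(\X_k,\W_k),\qquad \W_{k+1}^{-1}=\Phi_2(\X_k,\W_k).
\end{equation}
The alternating iteration uses $\Phi_2(\X_{k+1},\W_k)$ in the second update. By Corollary~\ref{Cor}, the next result contains \cite[Proposition~2]{Xie} for either order of updating.

\begin{theorem}\label{Conv}
Under (\ref{cond}), the solution of (\ref{fix}) is unique, up to rescaling any factor whose shrinkage is zero. From arbitrary positive-definite initial matrices, both the alternating and the simultaneous iteration are well defined and converge to a solution.
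\end{theorem}

\begin{remark}
Without a hypothesis, (\ref{sim}) can increase the cost. Take $m=n=3$, $L=1$, $\Y_1=\I$, $\rho_1=\rho_2=0$ and $\X_0=\W_0=\diag(2,2,1/4)$. One step inverts both matrices up to scale and raises $F$ from $\log(129/16)$ to $\log(33/2)$. By continuity, the increase persists for small positive shrinkage factors. Hence the majorization argument, which uses no hypothesis, cannot apply to (\ref{sim}).
\end{remark}

What restores descent is that (\ref{cond}) implies
\begin{equation}\label{ab}
a+b>1.
\end{equation}
Indeed, for $m,n\ge2$ apply (\ref{cond}) to two lines, and otherwise $a\ge1$ or $b\ge1$.

To use (\ref{ab}), let $\psi(t)=\log t-1+1/t$. This function decreases on $(0,1]$, vanishes at $1$ and increases on $[1,\infty)$. Given positive numbers $x_1,\dots,x_m$ and $w_1,\dots,w_n$, let $(x,w)$ be a random pair that takes the value $(x_i,w_j)$ with probability $p_{ij}$. Put $p_i=\sum_jp_{ij}$, $p_j'=\sum_ip_{ij}$ and
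\begin{equation}\label{DD}
\Delta=\log\E(xw)-\E x-\E w+2,\qquad D=a\sum_{i=1}^m\psi(x_i)+b\sum_{j=1}^n\psi(w_j).
\end{equation}

\begin{theorem}\label{Scalar}
Suppose that $a+b>1$, and that $p_ix_i\le a$ and $p_j'w_j\le b$ for all $i,j$. Then $\Delta\le D$. If also $x_i,w_j\le K$ for all $i,j$, then $\Delta\le(1-\delta)D$, where $\delta>0$ depends only on $a$, $b$ and $K$.
\end{theorem}

\textit{Proofs}: Propositions~\ref{Conv} and~\ref{Scalar} are proved in Appendices~\ref{AppB} and~\ref{AppC}, respectively.

\section{Conclusions}
The existence of the RSKE follows from one dimension count, integrated over a level common to both Kronecker factors. The resulting bound also supplies the compactness needed for uniqueness and for convergence under either order of updating. Condition (\ref{cond}) is only claimed to be sufficient. Like the condition of \cite{Xie}, it implies $a+b>1$, so it does not cover light shrinkage of two large factors.

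\appendices

\section{Proof of Proposition \ref{Exist}}\label{AppA}
Multiplying all samples by a positive constant only adds a constant to $F$. There are finitely many nonempty sets $J\subseteq\{1,\dots,L\}$, so we may assume that every nonzero eigenvalue of every matrix
\[
\bG_J=\frac1{|J|}\sum_{l\in J}\Y_l^\He\Y_l,\qquad \bG_J'=\frac1{|J|}\sum_{l\in J}\Y_l\Y_l^\He
\]
is at least $1$. Both sides of (\ref{cond}) take finitely many values, so it holds with a uniform margin $\epsilon>0$.

Put $\widetilde\X=\X/\lambda_{\min}(\X)\succeq\I$, $\widetilde\W=\W/\lambda_{\min}(\W)\succeq\I$ and $u_l=q_l(\widetilde\X,\widetilde\W)\ge1$. For $t\ge1$, let $d_1(t)\geq 1$ and $d_2(t)\geq 1$ count the eigenvalues of $\widetilde\X$ and $\widetilde\W$ that are at most $t$, and let $J(t)=\{l:u_l\le t\}$.

Suppose $J=J(t)$ is nonempty. A unit vector $\mathbf v\in\ran\bG_J$ satisfies $\mathbf v\mathbf v^\He\preceq\bG_J$, so
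\[
\mathbf v^\He\widetilde\X\mathbf v\le\Tr(\widetilde\X\bG_J)\le\frac1{|J|}\sum_{l\in J}u_l\le t.
\]
By the min-max principle, $\dim\ran\bG_J\le d_1(t)$. Likewise $\dim\ran\bG_J'\le d_2(t)$. Enlarging these ranges gives subspaces $\cS$ and $\cT$ of dimensions $d_1(t)$ and $d_2(t)$ with $P(\cS,\cT)\ge|J(t)|/L$. If $J(t)$ is empty, any subspaces of these dimensions have this property. Hence (\ref{cond}) gives
\begin{equation}\label{level}
\Bigl(1-\frac{|J(t)|}{L}\Bigr)+\bigl(g_1(d_1(t))-1\bigr)+\bigl(g_2(d_2(t))-1\bigr)\ge\epsilon
\end{equation}
for $1\le t<\max\{\kappa(\X),\kappa(\W)\}$. For all remaining $t$, the last two terms vanish and the left side is nonnegative.

Now integrate over $[1,\infty)$ against $dt/t$. The first term gives
\[
\frac1L\sum_l\log u_l=\frac1L\sum_l\log q_l(\X,\W)-\log\lambda_{\min}(\X)-\log\lambda_{\min}(\W).
\]
Since $am-1=am\rho_1$, the second gives
\[
\int_1^{\kappa(\X)}\bigl(a\,d_1(t)-1\bigr)\frac{dt}{t}
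=a\log\frac{\|\X\|^m}{\det\X}-\log\kappa(\X)
=am\rho_1\log\|\X\|-a\log\det\X+\log\lambda_{\min}(\X).
\]
The third is symmetric. In the sum the smallest eigenvalues cancel, and $\Tr\X\ge\|\X\|$, $\Tr\W\ge\|\W\|$ yield (\ref{bound}).

The functions $s-m\log s$ and $s-n\log s$ are bounded below and tend to $+\infty$ as $s\to0$ or $s\to\infty$. Thus $F$ is bounded below, and
\begin{itemize}
\item[($*$)] on each sublevel set of $F$, both condition numbers are bounded, and the norm of each factor with positive shrinkage is bounded away from $0$ and $\infty$.
\end{itemize}
A factor with zero shrinkage may be normalized to have norm $1$. The sublevel sets then become compact, so $F$ has a minimizer, which solves (\ref{fix}). \hfill$\blacksquare$

\section{Proof of Proposition \ref{Conv}}\label{AppB}
The matrix $\Phi_1$ is positive definite. This is clear if $\rho_1>0$. If $\rho_1=0$, its range $\cS$ satisfies $P(\cS,\mathbb{C}^n)=1$, and for proper $\cS$ condition (\ref{cond}) would give $1<\dim\cS/m$. The same holds for $\Phi_2$, so both iterations are well defined.

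Any two positive-definite pairs can be written, with invertible $\bU$ and $\bV$, as
\[
\X=\bU\bU^\He,\quad \X'=\bU\diag(x_i)\bU^\He,\qquad \W=\bV\bV^\He,\quad \W'=\bV\diag(w_j)\bV^\He.
\]
For each $l$, the numbers $p^{l}_{ij}=|(\bV^\He\Y_l\bU)_{ji}|^2/q_l(\X,\W)$ sum to $1$. With $\xi_i=a\rho_1(\bU^\He\bU)_{ii}\ge0$ and $\zeta_j=b\rho_2(\bV^\He\bV)_{jj}\ge0$, substitution in (\ref{cost}) gives
\begin{equation}\label{diff}
\begin{split}
F(\X',\W')-F(\X,\W)={}&\frac1L\sum_l\log\sum_{i,j}p^l_{ij}x_iw_j\\
&+\sum_i\bigl[\xi_i(x_i-1)-a\log x_i\bigr]+\sum_j\bigl[\zeta_j(w_j-1)-b\log w_j\bigr].
\end{split}
\end{equation}

\emph{Uniqueness.} Suppose both pairs solve (\ref{fix}). Replacing $x_i,w_j$ by $x_i^t,w_j^t$ turns (\ref{diff}) into a convex real-analytic function of $t\in\mathbb{R}$ whose derivative vanishes at $0$ and $1$. It is constant on $[0,1]$, and therefore on $\mathbb{R}$. By ($*$), all $x_i$ are equal, and they equal $1$ if $\rho_1>0$. The same applies to the $w_j$.

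\emph{Descent.} Let $p_{ij}=L^{-1}\sum_lp^l_{ij}$. If $(\X')^{-1}=\Phi_1(\X,\W)$, the diagonal entries of $\bU^\He\Phi_1\bU=\diag(1/x_i)$ give
\begin{equation}\label{marg}
a/x_i=p_i+\xi_i.
\end{equation}
The $i$th bracket in (\ref{diff}) therefore equals $-a\psi(x_i)-p_i(x_i-1)$. This expression is also valid if $\X'=\X$, and the second factor is treated in the same way. By concavity of the logarithm, a step that updates one or both factors satisfies
\begin{equation}\label{descent}
F(\X',\W')-F(\X,\W)\le\Delta-D,
\end{equation}
with $\Delta$ and $D$ as in (\ref{DD}). If $\rho_1=0$, then summing (\ref{marg}) gives $\sum_i1/x_i=m$, so
\begin{equation}\label{det}
\log\det\X'-\log\det\X=\sum_i\psi(x_i)\in[0,D/a].
\end{equation}

For the alternating iteration, regard each update of one factor as a step. Then $x\equiv1$ or $w\equiv1$, and $\log s\le s-1$ gives $\Delta\le0$. Each step decreases $F$ by at least $D$.

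For the simultaneous iteration, Proposition~\ref{Scalar} applies by (\ref{ab}), (\ref{marg}) and the counterpart of (\ref{marg}) for $w_j$. So $F$ does not increase, and ($*$) applies to the iterates. The $x_i$ are then bounded uniformly over all steps. This is immediate if $\rho_1>0$. If $\rho_1=0$, then $\sum_i1/x_i=m$ gives $\min_ix_i\le1$, while $\max_ix_i/\min_ix_i\le\kappa(\X)\kappa(\X')$. The $w_j$ are bounded likewise. Thus each step decreases $F$ by at least $\delta D$, for a fixed $\delta>0$.

\emph{Convergence.} Since $F$ is bounded below, the values of $D$ are summable along either iteration. By (\ref{det}), the determinant of a factor with zero shrinkage has a finite positive limit. Together with ($*$), this confines the iterates to a compact set of positive-definite pairs. Since $D\to0$, all $x_i$ and $w_j$ tend to $1$, so the differences of successive iterates tend to zero. By continuity, every limit point solves (\ref{fix}). There is only one limit point, because the limiting determinants fix any scale left free by uniqueness. \hfill$\blacksquare$

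\section{Proof of Proposition \ref{Scalar}}\label{AppC}
We compare both sides with $\Psi=\psi(\mu)+\psi(\nu)$, where
\[
\mu=\min\bigl\{1,\max(\min_ix_i,\min_jw_j)\bigr\},\qquad
\nu=\max\bigl\{1,\min(\max_ix_i,\max_jw_j)\bigr\}.
\]
By construction, $x$ and $w$ are never both above $\nu$ or both below $\mu$. Let $\bar t$ be the point of $[\mu,\nu]$ nearest to $t$, and put $f(t)=t\,[\psi(t)-\psi(\bar t)]\ge0$. Each endpoint other than $1$ occurs among the $\bar x_i$ and among the $\bar w_j$. Using $a\ge p_ix_i$ and $b\ge p_j'w_j$, we obtain
\begin{equation}\label{Dlow}
D\ge(a+b)\Psi+\E[f(x)+f(w)].
\end{equation}

Next, put $c=(\mu+\nu)/2$, $h=(\nu-\mu)/2$ and $\eta=\mu\nu/c$. If $x-c$ and $w-c$ have the same sign, then one of $x,w$ lies in $[\mu,\nu]$. In all cases, therefore,
\[
(x-c)(w-c)\le h^2+h|x-\bar x|+h|w-\bar w|.
\]
With $\log s\le s/c+\log c-1$, this gives
\begin{equation}\label{Dup}
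\Delta\le\frac1c\,\E[(x-c)(w-c)]+1-c+\log c
\le1-\eta+\log c+\frac hc\,\E\bigl[|x-\bar x|+|w-\bar w|\bigr].
\end{equation}
Since $\Psi=\log(c\eta)-2+2/\eta$, we have $1-\eta+\log c=\Psi-\psi(\eta)-(1-\eta)^2/\eta$. Subtracting (\ref{Dlow}) from (\ref{Dup}) and dropping $-\psi(\eta)$ yields
\begin{equation}\label{sub}
\Delta-D\le-(a+b-1)\Psi-\frac{(1-\eta)^2}{\eta}+\E[R(x)+R(w)],\qquad R(t)=\frac hc|t-\bar t|-f(t).
\end{equation}

To bound $R$, write $r=t/\bar t$ and $\theta=(1-\eta)/\bar t$. From $\nu h/c=\nu-\eta$ and $\mu h/c=\eta-\mu$ we get $(h/c)|t-\bar t|=(\bar t-\eta)(r-1)$. Also $f(t)=\bar t\,r\log r+1-r$. Hence
\[
R(t)=\bar t\,\bigl[\theta(r-1)-(r\log r-r+1)\bigr]\le\bar t\,(e^\theta-1-\theta),
\]
because the bracket is largest at $r=e^\theta$. As $r\log r-r+1\ge0$, the value $R(t)$ can be positive in only two cases.
\begin{itemize}
\item If $\eta<1$ and $t>\nu$, then $0<\theta<1$, so $R(t)\le\nu\theta^2=(1-\eta)^2/\nu$.
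\item If $\eta>1$ and $t<\mu$, then $\theta<0$, so $R(t)\le\mu\theta^2/2=(1-\eta)^2/(2\mu)$.
\end{itemize}
Thus at most one of $R(x)$ and $R(w)$ is positive. Since $\eta\le\nu$ and $\eta\le2\mu$, their sum is at most $(1-\eta)^2/\eta$. Now (\ref{sub}) proves the first assertion, in the form
\begin{equation}\label{gap}
D-\Delta\ge(a+b-1)\Psi\ge0.
\end{equation}

For the second assertion we may take $K\ge1$. From $\psi'(t)=(t-1)/t^2$ we get $(t-1)^2\le2K^2\psi(t)$ on $(0,K]$. If $x-1$ and $w-1$ have the same sign, one of them is at most $\nu-\mu$ in modulus. Hence, for a constant $B$ depending only on $a$, $b$ and $K$,
\[
\Delta\le\E[(x-1)(w-1)]\le(\nu-\mu)\max_{i,j}\{|x_i-1|,|w_j-1|\}\le B\sqrt{\Psi D}\le\frac{D+B^2\Psi}{2}.
\]
Combining this with (\ref{gap}) gives
\[
D\le2(D-\Delta)+B^2\Psi\le\Bigl(2+\frac{B^2}{a+b-1}\Bigr)(D-\Delta),
\]
as required. \hfill$\blacksquare$

\begin{thebibliography}{13}

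\bibitem{Tyler}
D.~E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{The Annals of Statistics}, vol.~15, no.~1, pp. 234--251, 1987.

\bibitem{Pascal}
F.~Pascal, Y.~Chitour, and Y.~Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, no.~21, pp. 5640--5651, 2014.

\bibitem{Sun}
Y.~Sun, P.~Babu, and D.~P. Palomar, ``Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, no.~19, pp. 5143--5156, 2014.

\bibitem{Ollila}
E.~Ollila and D.~E. Tyler, ``Regularized $M$-estimators of scatter matrix,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, no.~22, pp. 6059--6070, 2014.

\bibitem{Wiesel}
A.~Wiesel, ``Geodesic convexity and covariance estimation,'' \emph{IEEE Transactions on Signal Processing}, vol.~60, no.~12, pp. 6182--6189, 2012.

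\bibitem{Soloveychik}
I.~Soloveychik and D.~Trushin, ``Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness,'' \emph{Journal of Multivariate Analysis}, vol.~149, pp. 92--113, 2016.

\bibitem{Xie}
L.~Xie, Z.~He, J.~Tong, T.~Liu, J.~Li, and J.~Xi, ``Regularized covariance estimation for polarization radar detection in compound Gaussian sea clutter,'' arXiv:2103.09628, 2021.

\bibitem{Kent}
J.~T. Kent and D.~E. Tyler, ``Redescending M-estimates of multivariate location and scatter,'' \emph{The Annals of Statistics}, vol.~19, no.~4, pp. 2102--2119, 1991.

\bibitem{Auderset}
C.~Auderset, C.~Mazza, and E.~A. Ruh, ``Angular Gaussian and Cauchy estimation,'' \emph{Journal of Multivariate Analysis}, vol.~93, no.~1, pp. 180--197, 2005.

\bibitem{Duembgen}
L.~D\"umbgen and D.~E. Tyler, ``Geodesic convexity and regularized scatter estimators,'' arXiv:1607.05455, 2016.

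\bibitem{Yi}
M.~Yi and D.~E. Tyler, ``Robust regularized covariance matrix estimation: Well-posedness and convergent algorithm,'' arXiv:2603.27487, 2026.

\bibitem{BCCT}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geometric and Functional Analysis}, vol.~17, no.~5, pp. 1343--1415, 2008.

\bibitem{Gurvits}
L.~Gurvits, ``Classical complexity and quantum entanglement,'' \emph{Journal of Computer and System Sciences}, vol.~69, no.~3, pp. 448--484, 2004.

\end{thebibliography}

\end{document}
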